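# Learning the POD Model of a Bilinear SDE at Every Reduced Dimension: Optimal Nonintrusive Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonintrusive reduction method for bilinear stochastic differential equations with additive Gaussian noise is analysed. Its distance to the intrusive proper orthogonal decomposition (POD) model is bounded, both in the coefficients and in the Wasserstein distance on path space. The bounds hold for every reduced dimension and need no assumption on the POD error. For finely sampled trajectories, they are matched by a lower bound for each individual system with nonzero reduced noise. With a POD basis and randomly perturbed controls, $L$ trajectories give an error of order $L^{-1/2}$, independently of the full dimension. With constant controls, the optimal rate is only $L^{-1/3}$ for stiff systems and $L^{-1/2}\log L/\log\log L$ for systems with bounded coefficients.

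## 1 Introduction

Discretised stochastic partial differential equations are often too large to be simulated repeatedly. Model order reduction replaces such a full order model (FOM) by a small reduced order model (ROM). The FOM considered here is

$$
dX(t)=\Big[AX(t)+Bu(t)+\sum_{j=1}^mN_jX(t)u_j(t)\Big]dt+M\,dW(t),\qquad t\in[0,T],\tag{1}
$$

with state in $\mathbb R^n$, control in $\mathbb R^m$ and a Wiener process $W$ with correlation matrix $K$. Set

$$
z(x,u)=(x,u,u\otimes x),\quad N=[N_1,\dots,N_m],\quad O=[A,B,N],\quad H=MKM^T.
$$

The drift is then $Oz(X,u)$, and the law of $X$ depends on $M$ and $K$ only through $H$.

Intrusive methods use these coefficients. Given $V=[v_1,\dots,v_r]\in\mathbb R^{n\times r}$ with orthonormal columns, Galerkin projection yields an equation of the form (1) with

$$
O_r=V^TOJ,\qquad H_r=V^THV,\qquad J=\operatorname{diag}(V,I_m,I_m\otimes V).\tag{2}
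$$

Its solution is denoted by $X_r$. The model $\mathcal S_r=(O_r,H_r)$ is called the POD-ROM, although $V$ is arbitrary unless stated otherwise.

Nonintrusive methods, such as operator inference (OpInf) [2], use observations only. Freitag, Nicolaus and Redmann [1] extended OpInf to (1) by fitting the dynamics of the projected mean and covariance. Their main result [1, Theorems 3–6, Proposition 1] says that the inferred ROM is close to the POD-ROM if the sample size $L$, the time step $h$ and the dimension $r$ are chosen suitably. No rate is given, and $r$ must be so large that $\|X(t)-VX_r(t)\|<\delta$ almost surely. This difference is Gaussian, so the hypothesis forces it to be deterministic. In other words, the POD-ROM must already reproduce all fluctuations of the FOM.

The obstacle is the closure error caused by the discarded coordinates.

- For deterministic linear systems, Rettberg et al. [3] show that it need not vanish with the projection error, because the regression becomes ill-conditioned.
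- Re-projection removes it for discrete-time models [4, 5], also in the presence of noise [6]. This requires a restart of the FOM from a prescribed state for every time step.
- The stochastic ROMs of [7, 8] absorb it into the coefficients. The rate $L^{-1/2}$ in [7] therefore refers to a limit other than (2).
- It is absent if the whole bilinear system is identified [9], but the sample size then grows with $n$.

This paper removes the condition on $r$ and determines how accurately the POD-ROM can be learned from uninterrupted trajectories. Section 2 presents a method that regresses on the full state and projects afterwards. Section 3 introduces a modulus $\omega$ and bounds it for three kinds of training data. In Section 4, Theorems 1 and 2 bound the error of the method by $\omega$, and Theorem 3 shows that no method does better. Theorem 4 collects the resulting rates. In particular, a POD basis and a small random perturbation of the control give the rate $L^{-1/2}$ at every $r$, however large the POD error is. Section 5 shows that the slower rates obtained for constant controls are sharp.

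Several tools come from elsewhere. The regression is solved by averaged stochastic approximation [10], and its analysis adapts arguments from [11, 12]. Moduli of continuity for linear functionals go back to [13, 14]. Random inputs are a standard device in identification, see [9]. For autonomous linear systems, it is known from dynamic mode decomposition that regression in POD coordinates returns the Galerkin operator [15].

## 2 Nonintrusive model order reduction without closure error

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_G^2=x^TGx$.

**Training data.** An *experiment* $e$ consists of a Gaussian, possibly degenerate, law for $X(0)$ and a measurable control with $\|u(t)\|\le1$. Bounded controls are brought to this form by rescaling $B$ and $N$. The $L$ experiments are drawn independently from a distribution called the *design*. Each produces one trajectory, with its own independent noise, which is observed at $t_i=ih$, $i=0,\dots,s$, where $sh=T$. The analysis in [1] concerns designs with a single experiment. As there, $V$ is regarded as fixed. It may be computed from independent data.

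Let $Z(t)=z(X(t),u(t))$ and $Z_i=Z(t_i)$. Given $e$, the process $Z$ is Gaussian. Let $\mathcal F_t$ be generated by $e$, $X(0)$ and $W$ up to time $t$. Fix $\Lambda\ge0$ and $R\ge1$ such that

$$
\|V^TO\|\le\Lambda,\qquad \mathbb E[\|Z(t)\|^2\mid e]\le R^2\quad\text{for all }t\text{ and }e.\tag{3}
$$

No bound on $\|A\|$ is imposed. Unless stated otherwise, the constants $c,C>0$ depend only on $r,m,T,\Lambda,R$ and $\operatorname{tr}H_r$.

Let $\underline t$ be the last observation time not exceeding $t$. The time discretisation enters through

$$
\theta^2=\frac1T\int_0^T\mathbb E\|Z(t)-Z(\underline t)\|^2dt,\qquad
\beta^2=\frac1T\int_0^T\mathbb E\big\|\mathbb E[Z(t)\mid\mathcal F_{\underline t}]-Z(\underline t)\big\|^2dt .
$$

Jensen's inequality gives $\beta\le\theta$. If $u$ is constant between observations and $\mathbb E\|OZ(t)\|^2\le c_0^2$, then (1) gives $\beta\le\sqrt2c_0h$ and $\theta^2\le4c_0^2h^2+4h\operatorname{tr}H$. The same orders in $h$ hold for Lipschitz controls.

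**Drift operator inference.** Put $\Theta_*=O^TV$, $M_r=V^TM$ and $\Delta W_i=W(t_{i+1})-W(t_i)$. The projected increments $Y_i=V^T(X(t_{i+1})-X(t_i))$ satisfy

$$
Y_i=h\Theta_*^T(Z_i+d_i)+M_r\Delta W_i,\qquad d_i=\frac1h\int_{t_i}^{t_{i+1}}(Z(t)-Z_i)\,dt.\tag{4}
$$

There is no closure term, because $Z_i$ has not been projected. The large matrix $\Theta_*$ may be impossible to estimate accurately, but only $O_r=\Theta_*^TJ$ is needed. Choose

$$
\varepsilon\ge\max\{L^{-1/2},\beta\},\qquad \gamma=(3R^2L\varepsilon^2)^{-1}.\tag{5}
$$

Starting from $\Theta_0=0$, perform one gradient step for each trajectory $l=1,\dots,L$:

$$
\Theta_l=\Theta_{l-1}+\frac\gamma s\sum_{i=0}^{s-1}Z_i^{(l)}\Big(h^{-1}Y_i^{(l)}-\Theta_{l-1}^TZ_i^{(l)}\Big)^T.\tag{6}
$$

**Diffusion operator inference.** The matrix $H_r$ is estimated by the realised covariance of the $Y_i$. This estimate is positive semidefinite, so its square root serves as diffusion coefficient. The dimension of $W$ is not needed.

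> **Algorithm 1**
> 1. Choose $\varepsilon$ and $\gamma$ as in (5), and run (6).
> 2. Set $\hat O_r=\frac1L\sum_{l=1}^L\Theta_l^TJ$.
> 3. Set $\hat H_r=\frac1{LT}\sum_{l=1}^L\sum_{i=0}^{s-1}Y_i^{(l)}(Y_i^{(l)})^T$.
> 4. Return $\hat{\mathcal S}_r=(\hat O_r,\hat H_r)$.

**Practical considerations.** The work per snapshot and the memory for $\Theta_l$ are of order $(m+1)nr$. No $n\times n$ matrix is formed. Unlike the method of [1], the algorithm uses pairs of consecutive snapshots, and it requires upper bounds for $R$ and $\beta$.

**Remark 1.** A change of method is necessary. Consider a system without control, with $A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $X(0)=V=M=e_1$. The projected mean is $\cos t$. As $L\to\infty$ and then $h\to0$, the drift inferred in [1] tends to $-\sin^2T/(2\int_0^T\cos^2t\,dt)$, whereas $V^TAV=0$. Algorithm 1 is consistent on the same data, by Proposition 1 and Theorem 1 below.

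## 3 Construction of $V$ and of the training data

The information in the data is described by

$$
G=\frac1s\sum_{i=0}^{s-1}\mathbb E[Z_iZ_i^T],\qquad G_c=\frac1T\int_0^T\mathbb E[Z(t)Z(t)^T]\,dt .
$$

Let $\mathcal W_\varepsilon=\{w:\|w\|_G^2+\varepsilon^2\|w\|^2\le\varepsilon^2\}$. This set consists of bounded changes to a row of $O$ that hardly affect the drift along the data. Their effect on the POD-ROM is measured by

$$
\omega_y(\varepsilon)=\max_{w\in\mathcal W_\varepsilon}w^TJy=\varepsilon\|(G+\varepsilon^2I)^{-1/2}Jy\|,\qquad
\omega(\varepsilon)=\max_{\|y\|=1}\omega_y(\varepsilon)=\max_{w\in\mathcal W_\varepsilon}\|J^Tw\|.
$$

Taking $w$ parallel to $Jy$ shows that, for $\|y\|=1$,

$$
\varepsilon(R^2+\varepsilon^2)^{-1/2}\le\varepsilon(\|Jy\|_G^2+\varepsilon^2)^{-1/2}\le\omega_y(\varepsilon)\le1.\tag{7}
$$

By Minkowski's inequality,

$$
\big|\|w\|_G-\|w\|_{G_c}\big|\le\theta\|w\|,\qquad\text{so}\quad\|w\|_{G_c}\le\sqrt2\,\varepsilon\quad\text{if }w\in\mathcal W_\varepsilon\text{ and }\theta\le\varepsilon.\tag{8}
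$$

Vectors are partitioned like $z$, as $w=(a,b,c_1,\dots,c_m)$. The first result treats the data of [1].

**Proposition 1.** *Let the design consist of one experiment.*

1. *Let $D$ have the columns $z(\mathbb EX_r(t_i),u(t_i))$, $i<s$, and full row rank. Put $\sigma=\sigma_{\min}(D)/\sqrt s$ and $\delta=\max_i\|\mathbb EX(t_i)-V\mathbb EX_r(t_i)\|$. Then $\omega(\varepsilon)\le(\varepsilon+\sqrt2\delta)/\sigma$.*
2. *If $\operatorname{range}J\subset\operatorname{range}G_c$ and $\theta\le\varepsilon$, then $\omega(\varepsilon)\le\sqrt2\,\varepsilon\|(G_c^+)^{1/2}J\|$. If the inclusion fails, the law of the data does not determine $O_r$.*
3. *The inclusion holds for every $V$ if $\operatorname{Cov}X(t)$ is nonsingular for $t>0$ and $1,u_1,\dots,u_m$ are linearly independent in $L^2(0,T)$.*

*Proof.* Let $w\in\mathcal W_\varepsilon$, and let $D_i$ be the $i$-th column of $D$. Since $\|\mathbb EZ_i-JD_i\|\le\sqrt2\delta$, Jensen's inequality gives

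$$
\sigma\|J^Tw\|\le\Big(\frac1s\sum_i(w^TJD_i)^2\Big)^{1/2}\le\|w\|_G+\sqrt2\delta\|w\|\le\varepsilon+\sqrt2\delta .
$$

Under the inclusion, $J^Tw=J^T(G_c^+)^{1/2}G_c^{1/2}w$, and (8) applies. Otherwise, some $w\in\ker G_c$ has $J^Tw\ne0$. Then $O+v_1w^T$ generates the same trajectories as $O$ but has a different projection.

Finally, if $w\in\ker G_c$, then $(a+\sum_ju_j(t)c_j)^TX(t)+b^Tu(t)=0$ almost surely for almost every $t$. Taking variances shows that the bracket vanishes, and hence so does $b^Tu(t)$. Linear independence gives $w=0$. ∎

The constant in part 2 may deteriorate as $n$ grows. The next design prevents this.

**Perturbed controls.** Fix $0<\alpha\le m^{-1/2}$. With probability $1/2$, draw an initial law and a nominal control $u^0$ with $\|u^0(t)\|\le1-\alpha\sqrt m$ from any distribution. Otherwise, run a *null experiment*, with $X(0)=0$ and $u^0=0$. In both cases apply

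$$
u(t)=u^0(t_i)+\alpha\xi_i,\qquad t\in[t_i,t_{i+1}),
$$

where the $\xi_i$ are uniform on $\{-1,1\}^m$ and independent of each other and of all other randomness.

Let $\Sigma=\frac1s\sum_{i<s}\mathbb E[X(t_i)X(t_i)^T]$, and let $\hat\Sigma$ be its empirical counterpart from a separate set of trajectories. The POD basis $V$ consists of eigenvectors of $\hat\Sigma$ for its leading eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. Put

$$
\eta=\|\hat\Sigma-\Sigma\|,\qquad\kappa^2=T\int_0^T\|e^{tA}N\|^2dt .
$$

Note that $\kappa=0$ for linear systems and $\kappa\le T\|N\|$ for dissipative $A$.

**Proposition 2.** *For this design and basis, and $\varepsilon\ge\beta$,*

$$
\frac{\varepsilon}{\sqrt{\lambda_r+\eta+\varepsilon^2}}\le\omega(\varepsilon)\le6(1+\kappa)\big(1+\lambda_r^{-1/2}\big)\frac\varepsilon\alpha+\frac\eta{\lambda_r}.
$$

*Proof.* The lower bound is (7) with $Jy=(v_r,0,0)$. For the upper bound one may assume $\eta\le\lambda_r$, since $\omega\le1$.

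Let $w\in\mathcal W_\varepsilon$, and let $g_i\in\mathbb R^m$ have the entries $b_j+c_j^TX(t_i)$. Then

$$
w^TZ_i=\big(a^TX(t_i)+u^0(t_i)^Tg_i\big)+\alpha\,\xi_i^Tg_i .
$$

The vector $\xi_i$ is independent of $X(t_i)$ and $u^0$, so the two summands are orthogonal in $L^2$. The second has mean square $\alpha^2\mathbb E\|g_i\|^2$. As $\|w\|_G\le\varepsilon$, it follows that

$$
\frac1s\sum_i\mathbb E\|g_i\|^2\le\frac{\varepsilon^2}{\alpha^2},\qquad\|a\|_\Sigma\le\varepsilon+\frac\varepsilon\alpha\le\frac{2\varepsilon}\alpha.\tag{9}
$$

Next, $b$ is separated from the $c_j$. Let $\mathbb E_0$ denote expectation conditional on a null experiment. Since $\mathbb E_0u(t)=0$,

$$
\mathbb E_0X(t)=\int_0^te^{(t-\tau)A}N\,\mathbb E_0[u(\tau)\otimes X(\tau)]\,d\tau .
$$

Moreover, $\mathbb E_0[u(\underline\tau)\otimes X(\underline\tau)]=0$. The last factor of the integrand is therefore the $\mathbb E_0$-mean of a block of $\mathbb E[Z(\tau)\mid\mathcal F_{\underline\tau}]-Z(\underline\tau)$. Its squared norm has integral at most $2T\beta^2$, and the Cauchy–Schwarz inequality yields $\|\mathbb E_0X(t)\|\le\sqrt2\kappa\beta$.

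By (9) and Jensen's inequality, $\|\frac1s\sum_i\mathbb E_0g_i\|\le\sqrt2\varepsilon/\alpha$. Using $\|w\|\le1$, and then (9) again, one obtains

$$
\|b\|\le\sqrt2(1+\kappa)\frac\varepsilon\alpha,\qquad\Big(\sum_j\|c_j\|_\Sigma^2\Big)^{1/2}\le\frac\varepsilon\alpha+\|b\|\le3(1+\kappa)\frac\varepsilon\alpha.\tag{10}
$$

It remains to use the POD property. With $P=\operatorname{diag}(\lambda_1,\dots,\lambda_r)^{-1}$, one has $V^T=PV^T\Sigma+PV^T(\hat\Sigma-\Sigma)$ and

$$
\|PV^T\Sigma^{1/2}\|^2=\|PV^T\Sigma VP\|\le\lambda_r^{-1}+\eta\lambda_r^{-2}\le2/\lambda_r .
$$

Thus $\|V^Tx\|\le\sqrt{2/\lambda_r}\,\|x\|_\Sigma+\eta\|x\|/\lambda_r$ for all $x$. Applying this to $a,c_1,\dots,c_m$ and inserting (9) and (10) gives

$$
\|J^Tw\|\le\|b\|+\sqrt{26/\lambda_r}\,(1+\kappa)\varepsilon/\alpha+\eta/\lambda_r .\qquad∎
$$

**Constant controls.** The numerical tests in [1] use constant controls and start trajectories at basis vectors. A design of this kind draws $X(0)$ uniformly from $\{0,\pm v_1,\dots,\pm v_r\}$ and, independently, a constant control uniformly from $\{0,e_1,\dots,e_m\}$.

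Its analysis uses the following fact. Every polynomial $P$ of degree less than $k$ satisfies

$$
\max_{[0,\tau]}|P|\le k\Big(\frac1\tau\int_0^\tau P(t)^2dt\Big)^{1/2}.\tag{11}
$$

To see this, expand $P$ in the shifted Legendre polynomials $p_j$, normalised by $p_j(0)=1$, and use $|p_j|\le1$ and $\sum_{j<k}(2j+1)=k^2$. The polynomial $\frac1k\sum_{j<k}(2j+1)p_j$ has mean square $1$ and takes the value $k$ at zero.

**Proposition 3.** *For this design, let $\theta\le\varepsilon$.*

1. *If $\|\frac{d^k}{dt^k}\mathbb E[X(t)\mid e]\|\le Q_k$ for some $k\ge1$ and all $t$ and $e$, then $\omega(\varepsilon)=\mathcal O(\varepsilon^{2k/(2k+1)})$.*
2. *If $\|O\|\le Q$, then $\omega(\varepsilon)=\mathcal O\big(\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

*The implied constants depend only on $r,m,T$ and on $k,Q_k$ or $Q$, respectively.*

*Proof.* Let $w\in\mathcal W_\varepsilon$ and $f_e(t)=w^T\mathbb E[Z(t)\mid e]$. Then $|f_e^{(k)}|\le\sqrt2Q_k$. By (8), the average of $\frac1T\int_0^Tf_e^2$ over the experiments is at most $2\varepsilon^2$. Apply (11) to the Taylor polynomial of $f_e$ at zero of degree $k-1$. For every $\tau\le T$, this gives

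$$
\big(\mathbb Ef_e(0)^2\big)^{1/2}\le\sqrt2\,k\big(\varepsilon\sqrt{T/\tau}+Q_k\tau^k/k!\big).
$$

Now $f_e(0)=(J^Tw)^Tz(V^TX(0),u)$, and the finitely many vectors $z(V^TX(0),u)$ span $\mathbb R^{r+m+mr}$. Hence $\|J^Tw\|$ obeys the same bound, up to a factor depending on $r$ and $m$.

Part 1 follows with $\tau=\varepsilon^{2/(2k+1)}$. In part 2, the equation for the mean gives $Q_k\le(2Q)^ke^{2QT}$ for every $k$. Take $\tau=T$ and $k=\lceil2\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$. Then $Q_kT^k/k!\le\varepsilon$ for small $\varepsilon$. ∎

## 4 Closeness to the POD-ROM

This section first bounds the error in the coefficients, then the error in distribution, and finally shows that both bounds are optimal. The design and the basis are arbitrary.

A real Gaussian variable satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$, whatever its mean. By the Cauchy–Schwarz inequality, vectors $\zeta,\zeta'$ that are Gaussian given $e$ therefore satisfy

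$$
\mathbb E[\|\zeta\|^2\|\zeta'\|^2\mid e]\le3\,\mathbb E[\|\zeta\|^2\mid e]\;\mathbb E[\|\zeta'\|^2\mid e].\tag{12}
$$

**Theorem 1.** *Assume (3) and (5). For every $y\in\mathbb R^{r+m+mr}$,*

$$
\|(\mathbb E\hat O_r-O_r)y\|\le5\Lambda R\,\omega_y(\varepsilon),\qquad
\mathbb E\|(\hat O_r-\mathbb E\hat O_r)y\|^2\le16\Big(18\Lambda^2R^2+\frac{\operatorname{tr}H_r}T\Big)\frac{\omega_y(\varepsilon)^2}{L\varepsilon^2}.
$$

*In particular, $\mathbb E\|\hat O_r-O_r\|_F^2\le C\omega(\varepsilon)^2$. Furthermore,*

$$
\big(\mathbb E\|\hat H_r-H_r\|_F^2\big)^{1/2}\le C\big(L^{-1/2}+h+\theta\sqrt h\big).
$$

*Proof.* For one trajectory, define

$$
S=\frac1s\sum_iZ_iZ_i^T,\qquad\Xi=\frac1s\sum_iZ_i\big(\Theta_*^Td_i+h^{-1}M_r\Delta W_i\big)^T.
$$

By (4) and (6), the error $\Delta_l=\Theta_l-\Theta_*$ satisfies $\Delta_l=(I-\gamma S_l)\Delta_{l-1}+\gamma\Xi_l$, with independent copies $(S_l,\Xi_l)$ of $(S,\Xi)$ and $\|\Delta_0\|\le\Lambda$. The three moment conditions of Lemma 1 in the appendix are now verified.

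First, $\|Sx\|^2\le(x^TSx)\operatorname{tr}S$. Hence (3) and (12) give $\mathbb E\|Sx\|^2\le3R^2\|x\|_G^2$.

Second, conditioning the $i$-th summand on $\mathcal F_{t_i}$ removes $\Delta W_i$. Since $\frac1s\sum_i\mathbb E\|\mathbb E[d_i\mid\mathcal F_{t_i}]\|^2\le\beta^2$, the Cauchy–Schwarz inequality gives $\|\mathbb E\Xi^Tx\|\le\Lambda\beta\|x\|_G$.

Third, the part of $\Xi^Tx$ containing the $d_i$ has squared norm at most $\Lambda^2(x^TSx)\frac1s\sum_i\|d_i\|^2$. As $\mathbb E[\|d_i\|^2\mid e]\le4R^2$, its mean square is at most $12\Lambda^2R^2\|x\|_G^2$ by (12). The remaining part is a sum of orthogonal terms and has mean square $T^{-1}\operatorname{tr}H_r\,\|x\|_G^2$.

Thus Lemma 1 applies with

$$
\rho^2=3R^2,\quad b=\Lambda\beta,\quad\sigma^2=24\Lambda^2R^2+2T^{-1}\operatorname{tr}H_r,\quad\lambda=3R^2\varepsilon^2 .
$$

Its conditions $\gamma\rho^2\le1$ and $b^2\le\Lambda^2\lambda$ follow from (5). For $x=Jy$ one has $x^T(G+\lambda I)^{-1}x\le\omega_y(\varepsilon)^2/\varepsilon^2$, which proves the claims on $\hat O_r$.

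For the diffusion, expand $Y_iY_i^T$ by (4). The drift part of $Y_i$ has mean square at most $h^2\Lambda^2R^2$, and $Z_i$ is independent of $\Delta W_i$. Therefore

$$
\|\mathbb E\hat H_r-H_r\|_F\le h\Lambda^2R^2+2\Lambda\theta\sqrt{h\operatorname{tr}H_r}.
$$

Independence of the trajectories and (12) yield

$$
\mathbb E\|\hat H_r-\mathbb E\hat H_r\|_F^2\le\frac1L\mathbb E\Big(\frac1T\sum_i\|Y_i\|^2\Big)^2\le\frac3L\big(2h\Lambda^2R^2+2\operatorname{tr}H_r\big)^2 .\qquad∎
$$

**Remark 2.** Almost sure statements like those of [1] follow. Fix $h$ and $\varepsilon\ge\beta$, and use the first $2^{\lfloor\log_2L\rfloor}$ trajectories. The variances above are summable along powers of two. By the Borel–Cantelli lemma, almost surely, $\limsup_L\|\hat O_r-O_r\|\le5\Lambda R\omega(\varepsilon)$ and $\hat H_r\to\mathbb E\hat H_r$. Note also that the variances do not grow as $h\to0$, in contrast to [1, Remark 1].

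The comparison in [1] concerns the marginal law at each time. Here, the laws of entire paths are compared. For two ROMs, let $\mathrm d(\mathcal S,\mathcal S')$ be the supremum of the 2-Wasserstein distance between their laws on $C([0,T],\mathbb R^r)$, equipped with the maximum norm. The supremum is taken over all common initial laws with second moment at most $1$ and all controls with $\int_0^T\|u\|\,dt\le T$.

**Theorem 2.** *Under (3) and (5),*

$$
\mathbb E\min\{1,\mathrm d(\hat{\mathcal S}_r,\mathcal S_r)\}^2\le C\big(\omega(\varepsilon)^2+h\big).
$$

*Proof.* The first step is a coupling of the noises which allows $H_r$ to be singular. Let $\mathbb Y$ have the columns $Y_i^{(l)}/\sqrt{LT}$, so that $\hat H_r=\mathbb Y\mathbb Y^T$. By (4), on a possibly enlarged probability space,

$$
\mathbb Y=H_r^{1/2}\Gamma+\mathbb D,\qquad\mathbb E\|\mathbb D\|_F^2\le h\Lambda^2R^2,
$$

where $\sqrt{Ls}\,\Gamma$ has independent standard normal entries. Append $r$ zero columns to $\mathbb Y$, $\Gamma$ and $\mathbb D$, and write $\Gamma=(\Gamma\Gamma^T)^{1/2}\Omega$ with $\Omega\Omega^T=I_r$.

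One has $(\sqrt x-1)^2\le(x-1)^2$ for $x\ge0$, and $\mathbb E(\Gamma\Gamma^T-I_r)^2=\frac{r+1}{Ls}I_r$. Hence $\varrho=\|\mathbb Y-H_r^{1/2}\Omega\|_F$ satisfies

$$
\mathbb E\varrho^2\le2h\Lambda^2R^2+\frac{2(r+1)\operatorname{tr}H_r}{Ls}\le Ch .
$$

Now fix the training data, and suppose that $\|\hat O_r-O_r\|\le1$. Let $\tilde W$ be a new standard Wiener process in $\mathbb R^{Ls+r}$. Drive the inferred ROM $\hat X_r$ by $\mathbb Y\tilde W$ and the POD-ROM by $H_r^{1/2}\Omega\tilde W$, from the same initial state. Both then have the correct law.

Recall that $\|O_r\|\le\Lambda$, and observe that

$$
\|z(x,u)\|\le(1+\|u\|)(1+\|x\|),\qquad\|z(x,u)-z(x',u)\|\le(1+\|u\|)\|x-x'\|.
$$

Gronwall's lemma gives

$$
\max_t\|\hat X_r-X_r\|\le e^{2T(\Lambda+1)}\Big(2T\|\hat O_r-O_r\|\big(1+\max_t\|X_r\|\big)+\max_t\|(\mathbb Y-H_r^{1/2}\Omega)\tilde W\|\Big).
$$

By Doob's inequality, the last maximum has mean square at most $4T\varrho^2$. The same two tools bound the mean square of $\max_t\|X_r\|$ by $C$. Thus

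$$
\min\{1,\mathrm d(\hat{\mathcal S}_r,\mathcal S_r)\}\le C(\|\hat O_r-O_r\|+\varrho).
$$

This inequality is trivial if $\|\hat O_r-O_r\|>1$. Theorem 1 completes the proof. ∎

The following lower bound applies to each given FOM, not only to a worst case.

**Theorem 3.** *Let $H_r\ne0$ and $\theta\le\varepsilon=L^{-1/2}$. Choose a unit vector $v$ with $\|V^TH^{1/2}v\|=\|H_r\|^{1/2}$. For $w\in\mathcal W_\varepsilon$, put*

$$
O'=O+(2T)^{-1/2}H^{1/2}v\,w^T .
$$

*Consider any estimator, which may use $H$ and the complete training paths. Each of the following events has probability at least $1/4$ under at least one of the FOMs $(O,H)$ and $(O',H)$.*

1. *The estimate of $O_ry$, for a given $y$, has error at least $\sqrt{\|H_r\|/(8T)}\,|w^TJy|$.*
2. *The estimated ROM has $\mathrm d$-distance at least $c\|J^Tw\|$ from the true POD-ROM.*

*Suitable choices of $w$ give $|w^TJy|=\omega_y(\varepsilon)$ and $\|J^Tw\|=\omega(\varepsilon)$, respectively.*

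*Proof.* Represent the noise as $H^{1/2}\tilde W$ with a standard Wiener process $\tilde W$. Passing from $O$ to $O'$ adds the drift $(2T)^{-1/2}v\,w^TZ(t)$ to $\tilde W$. Given $e$, this drift is Gaussian with bounded second moments. Novikov's condition therefore holds on short intervals, and Girsanov's theorem applies [16, Section 3.5].

Given $e$, the Kullback–Leibler divergence of the path law under $O$ from that under $O'$ is thus at most

$$
\frac1{4T}\int_0^T\mathbb E[(w^TZ(t))^2\mid e]\,dt.\tag{13}
$$

For the whole data set, it is at most $\frac L4\|w\|_{G_c}^2\le\frac12$ by (8). By Pinsker's inequality, the total variation distance is at most $1/2$. Consequently, under one of the two FOMs, any estimator errs by at least half the distance between the two targets with probability at least $1/4$.

The difference $\Delta=O_r'-O_r=(2T)^{-1/2}V^TH^{1/2}v\,w^TJ$ has rank at most one, and part 1 follows. For part 2, it suffices to show $\|\Delta\|\le C\,\mathrm d$, where $\mathrm d$ is the distance between the two POD-ROMs.

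Take an initial state $x\in\{0,e_1,\dots,e_r\}$ and a constant control $u\in\{0,e_1,\dots,e_m\}$. The means $E,E'$ of the two ROMs satisfy $\|E'(t)-E(t)\|\le\mathrm d$ and

$$
E'(t)-E(t)=\int_0^tO_r'\big[z(E',u)-z(E,u)\big]d\tau+\int_0^t\Delta z(E,u)\,d\tau .
$$

Since $\|O_r'\|\le C$ and $\|E(\tau)-x\|\le C\tau$, this implies $t\|\Delta z(x,u)\|\le C\,\mathrm d+Ct^2\|\Delta\|$. The vectors $z(x,u)$ span $\mathbb R^{r+m+mr}$, so one of them satisfies $\|\Delta z(x,u)\|\ge c\|\Delta\|$. Choosing $t$ as a sufficiently small constant proves the claim. ∎

**Remark 3.** The upper bounds hold at $O'$ as well, so they match the lower bounds on the same pair of FOMs. Indeed, (13) is at most $R^2/4$. Given $e$, every linear functional of $Z$ is Gaussian under both FOMs. Its means $\mu,\mu'$ and variances $\nu,\nu'$ either define the same point mass or satisfy

$$
\nu/\nu'-1-\log(\nu/\nu')+(\mu-\mu')^2/\nu'\le R^2/2 .
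$$

Its second moments therefore agree up to a factor depending only on $R$. Hence $O'$ has parameters $R'\le CR$, $\theta'\le C\theta$, $\Lambda'\le C$ and $G'\succeq G/C$. Run with $CR$ and $C\varepsilon$, Algorithm 1 satisfies Theorems 1 and 2 for both FOMs with the modulus of the original one, up to constants.

The results are now combined. Define the total error by

$$
\mathcal E_L^2=\mathbb E\Big[\|\hat O_r-O_r\|_F^2+\|\hat H_r-H_r\|_F^2+\min\{1,\mathrm d(\hat{\mathcal S}_r,\mathcal S_r)\}^2\Big].
$$

**Theorem 4.** *Assume (3), let $\max\{h,\theta^2\}\le1/L$, and run Algorithm 1 with $\varepsilon=L^{-1/2}$. For every $r$, every basis and every design,*

$$
\mathcal E_L\le C\,\omega(L^{-1/2}).
$$

*If $H_r\ne0$, this order is optimal in the sense of Theorem 3. In particular:*

1. *For a single experiment as in Proposition 1, part 1, $\mathcal E_L\le C(L^{-1/2}+\delta)/\sigma$. Under the range condition of part 2, $\mathcal E_L=\mathcal O(L^{-1/2})$ whatever the size of $\delta$.*
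2. *For perturbed controls, conditionally on the POD basis,*
$$
\mathcal E_L\le C\bigg(\frac{(1+\kappa)(1+\lambda_r^{-1/2})}{\alpha\sqrt L}+\frac\eta{\lambda_r}\bigg).
$$
*If the basis is computed from $L$ further trajectories, then $\mathbb E\eta^2\le3R^4/L$.*
3. *For constant controls, $\mathcal E_L$ is $\mathcal O(L^{-k/(2k+1)})$ or $\mathcal O(L^{-1/2}\log L/\log\log L)$ in the two cases of Proposition 3.*

*Proof.* By (7), $L^{-1/2}\le C\omega(L^{-1/2})$. The general bound therefore follows from Theorems 1 and 2, and the three cases from Propositions 1–3. Finally, (3) and (12) give

$$
\mathbb E\eta^2\le\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le L^{-1}\mathbb E\Big(\frac1s\sum_i\|X(t_i)\|^2\Big)^2\le3R^4/L.\qquad∎
$$

Part 1 replaces the almost sure hypothesis of [1] by a bound on the means alone, and it supplies a rate. Part 2 involves neither $n$ nor the discarded POD eigenvalues. By (7) and Theorem 3, no design improves its order in $L$.

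## 5 Examples

Two families of FOMs show that the rates for constant controls are sharp, even if $V$ is the exact POD basis. In both, $r=m=K=1$, $V=M=e_1$ and $N=0$. The first row of $O$ and the first column of $A$ vanish. Thus

$$
X(t)=(X_1(0)+W(t))\,e_1+u\,g(t),\qquad u\in\{0,1\},
$$

with a deterministic function $g\perp e_1$ satisfying $g(0)=0$, $\|g\|\le1/2$ and $\|\dot g\|\le1$.

The first coordinate is centred, is independent of $u$, and has second moment at least $2/3$. Hence $e_1$ is the leading eigenvector of $\Sigma$. The parameters in (3) are bounded uniformly, and $\theta^2\le2(h+h^2)$. Let $\varepsilon=L^{-1/2}$ be small and $h\le\varepsilon^2/4$, so that $\theta\le\varepsilon$.

For $w=(a,b,0)$ with $a\perp e_1$, one has $w^TZ(t)=uf(t)$, where $f=b+a^Tg$, and $\|J^Tw\|=|f(0)|$. Suppose that $\|w\|\le C$ and $\frac1T\int_0^Tf^2\le C\varepsilon^2$. By (8), a fixed multiple of $w$ then lies in $\mathcal W_\varepsilon$, and Theorem 3 gives a lower bound of order $|f(0)|$.

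**A stiff mode.** Fix $k\ge1$. Let $n=2$, $\tau=\varepsilon^{2/(2k+1)}$, $A=\operatorname{diag}(0,-1/\tau)$ and $B=\tau^{k-1}e_2$. Then $g(t)=\tau^k(1-e^{-t/\tau})e_2$, so $Q_k=1$ is admissible. For $a=-e_2$ and $b=\tau^k$,

$$
f(t)=\tau^ke^{-t/\tau},\qquad\int_0^Tf^2\le\varepsilon^2/2,\qquad f(0)=L^{-k/(2k+1)}.
$$

The second FOM in Theorem 3 adds a bounded multiple of $uf$ to the drift of $X_1$. As $|f^{(k-1)}|\le1$, its constant $Q_k$ is bounded too. The rate $L^{-k/(2k+1)}$ is therefore optimal. For $k=1$ it equals $L^{-1/3}$.

**A chain of integrators.** Let $n=k=\lfloor\log(1/\varepsilon)/(3\log\log(1/\varepsilon))\rfloor$. Let $Ae_j=e_{j+1}$ for $2\le j<k$ and $Ae_k=0$, and let $B=\rho e_2$ with $\rho=e^{-T}/2$. Then $\|O\|\le2$ and

$$
g(t)=\rho\sum_{j=1}^{k-1}\frac{t^j}{j!}\,e_{j+1}.
$$

Take the extremal polynomial $P$ of (11) on $[0,T]$, and set $b=\varepsilon P(0)$ and $a_{j+1}=\varepsilon P^{(j)}(0)/\rho$. Then $f=\varepsilon P$ has mean square $\varepsilon^2$, and $f(0)=\varepsilon k$.

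Markov's inequality states that $\max|\dot P|\le(2k^2/T)\max|P|$ on $[0,T]$ for polynomials of degree at most $k$. Together with (11), it gives

$$
\|w\|\le\varepsilon\rho^{-1}k^2(1+2k^2/T)^k=\varepsilon^{1/3+o(1)}\le1 .
$$

The second FOM has bounded coefficients as well. Hence the rate $L^{-1/2}\log L/\log\log L$ is optimal.

In both families $\kappa=0$. With perturbed controls and the same nominal initial states, Theorem 4 gives the rate $L^{-1/2}$ for these FOMs. The loss is thus caused by the design.

## 6 Conclusion and further research

The POD-ROM of a bilinear SDE with additive noise can be learned at any fixed reduced dimension, without restarting the FOM along a trajectory. For finely sampled data, the attainable accuracy is $\omega(L^{-1/2})$, in the coefficients as well as in distribution. A POD basis combined with randomly perturbed controls attains the Monte-Carlo rate independently of the full dimension.

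Some questions remain open. Optimality was shown in $L$, but not in $h$ or in the dependence of the constants on $r$. The training controls were assumed to be bounded, and the method has not been tested numerically. Multiplicative noise and polynomial drifts would require a substitute for the Gaussian inequality (12).

## Appendix A. An averaging lemma

The proof below follows the usual splitting into mean and fluctuation [11]. The induction for the fluctuation is adapted from [12].

**Lemma 1.** *Let $(S_l,\Xi_l)$ be independent copies of a pair of random matrices $(S,\Xi)$, with $S$ symmetric positive semidefinite and $G=\mathbb ES$. Suppose that, for all $x$,*

$$
\mathbb E\|Sx\|^2\le\rho^2\|x\|_G^2,\qquad\|\mathbb E\Xi^Tx\|\le b\|x\|_G,\qquad\mathbb E\|\Xi^Tx\|^2\le\sigma^2\|x\|_G^2 .
$$

*Let $\gamma>0$, $\gamma\rho^2\le1$, $\lambda=1/(\gamma L)$ and $b^2\le\Lambda^2\lambda$. Define $\Delta_l=(I-\gamma S_l)\Delta_{l-1}+\gamma\Xi_l$, where $\Delta_0$ is deterministic and $\|\Delta_0\|\le\Lambda$. With $\bar\Delta=\frac1L\sum_{l=1}^L\Delta_l$ and $q=x^T(G+\lambda I)^{-1}x$,*

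$$
\|\mathbb E\bar\Delta^Tx\|^2\le8\Lambda^2\lambda q,\qquad\mathbb E\|(\bar\Delta-\mathbb E\bar\Delta)^Tx\|^2\le\frac8L(\sigma^2+4\Lambda^2\rho^2)\,q .
$$

*Proof.* Since $G^2\preceq\mathbb ES^2\preceq\rho^2G$, the spectrum of $G$ lies in $[0,1/\gamma]$. On this interval, put $\varphi_l(\mu)=\gamma\sum_{j<l}(1-\gamma\mu)^j$. For $l\le L$, one has $\mu\varphi_l\le1$ and $\lambda\varphi_l\le1$, so

$$
\mu\varphi_l(\mu)^2\le\varphi_l(\mu)\le\min\{1/\lambda,\;2/(\mu+\lambda)\}.\tag{14}
$$

The means of the iterates are

$$
m_l=\mathbb E\Delta_l=(I-\gamma G)^l\Delta_0+\varphi_l(G)\,\mathbb E\Xi .
$$

By (14), $\|m_l\|\le\Lambda+b\lambda^{-1/2}\le2\Lambda$. The average of $(1-\gamma\mu)^l$ over $l=1,\dots,L$ is at most $\lambda\varphi_L(\mu)\le1$, so its square is at most $2\lambda/(\mu+\lambda)$. It follows that

$$
\|\mathbb E\bar\Delta^Tx\|\le\Lambda\sqrt{2\lambda q}+b\sqrt{2q},
$$

which proves the first claim.

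The fluctuation $F_l=\Delta_l-m_l$ satisfies $F_0=0$ and $F_l=(I-\gamma S_l)F_{l-1}+\gamma\chi_l$, where $\chi_l$ is the centred version of $\Xi_l-S_lm_{l-1}$. Hence

$$
\mathbb E\|\chi_l^Tx\|^2\le\nu^2\|x\|_G^2,\qquad\nu^2=2(\sigma^2+4\Lambda^2\rho^2).
$$

The matrix $F_{l-1}$ is centred and independent of $(S_l,\chi_l)$, so mixed terms vanish in the following two computations.

First, $\mathbb E\|F_l^Tx\|^2\le\gamma\nu^2\|x\|^2$ for all $x$, by induction on $l$. Indeed, $\mathbb E\|(I-\gamma S)x\|^2\le\|x\|^2-\gamma\|x\|_G^2$, and so

$$
\mathbb E\|F_l^Tx\|^2\le\gamma\nu^2\big(\|x\|^2-\gamma\|x\|_G^2\big)+\gamma^2\nu^2\|x\|_G^2=\gamma\nu^2\|x\|^2 .
$$

Second, $F_l=(I-\gamma G)F_{l-1}+\gamma\zeta_l$ with the martingale differences $\zeta_l=(G-S_l)F_{l-1}+\chi_l$. These satisfy

$$
\mathbb E\|\zeta_l^Tx\|^2\le\gamma\nu^2\,\mathbb E\|Sx\|^2+\nu^2\|x\|_G^2\le2\nu^2\|x\|_G^2 .
$$

Solving the recursion gives $\bar\Delta-\mathbb E\bar\Delta=\frac1L\sum_l\varphi_{L-l+1}(G)\zeta_l$. The summands are orthogonal, so (14) bounds the variance in the direction $x$ by $4\nu^2q/L$. ∎
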